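# Can a Loss Function Cancel Luck? The Price of Reducing Reinforcement Learning to Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deterministic environment, a near-optimal policy can be learned from exploratory off-policy data by minimizing one loss to inverse-polynomial accuracy. Off-policy Direct Advantage Estimation extends objectives of this kind to stochastic environments, but needs a transition model to account for luck. We ask whether a better objective could remove the difficulty, and prove that none can. With horizon $H$ and logged trajectories that cover every policy, any bounded loss must in the worst case be minimized to accuracy $\exp(-\tilde\Omega(H))$. The loss may be nonconvex, use whole trajectories, and have any number of auxiliary parameters. A barrier remains when the learner alternates between minimizing losses and collecting data with policies of its choice. It then needs $\tilde\Omega(\sqrt H)$ bits of optimization accuracy in total, and hence $\tilde\Omega(\sqrt H)$ iterations at inverse-polynomial accuracy. Both accuracy bounds are tight up to logarithmic factors in the number of bits. The hard environments require no exploration and can be solved from polynomially many episodes.

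## 1 Introduction

Two coaches each have an archive of recorded games. Each wants a rule for scoring a playbook against a recording, such that any playbook with nearly the best average score plays nearly perfectly. The first coach teaches a puzzle without chance, and can simply penalize a playbook whenever its forecast for a move differs from its assessment of the next position. The second teaches a dice game. Here even a perfect playbook is often surprised, and the same rule favors playbooks whose forecasts ignore the dice.

Pan & Schölkopf (2024) quantified this difference by splitting the return into an average, a *skill* term and a *luck* term. Their method, Off-policy Direct Advantage Estimation (DAE), learns all three through one regression. The luck term, however, has to be centered under the unknown transition probabilities. They approximate these with a generative model, and leave cheaper approaches as an open direction.

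Behind this lies a general question. *Is there any loss whose approximate minimization solves stochastic control? If not, how often must we refit, and does fresh on-policy data help?* We study this without restricting the form of the loss, and prove the following.

- From logged data, the total optimization accuracy required is $\tilde\Theta(H)$ bits. No multi-step objective improves on one-step dynamic programming by more than logarithmic factors.
- With adaptive data collection, the requirement is $\tilde\Theta(\sqrt H)$ bits. This holds although evaluating any given policy is then trivial.

The main tool is a martingale of environments in which the optimal policy changes exponentially many times. The agent's skill is an ingredient of the construction, since it serves to correct the errors caused by luck.

## 2 Background

We consider episodic MDPs with finite state and action spaces, a random initial state, and trajectories $\tau=(s_0,a_0,\dots,s_H)$. Transitions may depend on time. The return is a known terminal reward $r(s_H)\in[0,1]$. Policies may be randomized and history-dependent. We write $J(\pi)$ for the expected return and $d_h^\pi$ for the law of $(s_h,a_h)$. A policy is $\varepsilon$-optimal if $J(\pi)\ge J^*-\varepsilon$, where $J^*=\max_\pi J(\pi)$.

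**Coverage.** A behavior policy $\mu$ *$C$-covers* an environment if

$$\sum_{s,a}\frac{d_h^\pi(s,a)^2}{d_h^\mu(s,a)}\le C\qquad\text{for every policy }\pi\text{ and every }h<H. \tag{1}$$

This is all-policy concentrability in its $L^2$ form (Farahmand et al., 2010; Xie & Jiang, 2020). By Cauchy–Schwarz, it gives $\mathbb E_\pi|g|\le\sqrt{C\,\mathbb E_\mu[g^2]}$ for every function $g(s_h,a_h)$.

**Fitting schemes.** A *scheme* with tolerances $\delta_1,\dots,\delta_k\in(0,1]$ runs for $k$ rounds. In round $j$, it uses the earlier answers to choose a behavior policy $\mu_j$, a parameter set $\Theta_j$, and a loss $\ell_j(\theta,\tau)\in[0,1]$. It receives an arbitrary $\theta_j$ such that

$$\mathbb E_{\mu_j}[\ell_j(\theta_j,\tau)]\le\inf_{\theta\in\Theta_j}\mathbb E_{\mu_j}[\ell_j(\theta,\tau)]+\delta_j. \tag{2}$$

Finally, it outputs a policy. The scheme *solves* a family of environments if the output is $\varepsilon$-optimal for every member and all answers satisfying Equation 2. Its *cost* is

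$$\sum_{j=1}^k\log_2(H/\delta_j).$$

The cost counts bits of optimization accuracy. A round at inverse-polynomial accuracy costs $O(\log H)$.

This model gives the learner unlimited data, capacity and computation, and the scheme may be tailored to the family. The behavior policy may draw a random tag at the start of the episode, which we regard as part of $\tau$. One round can therefore fit many losses on data from many policies, by averaging them. The essential restriction is that the data distribution stays fixed while $\theta$ is being optimized.

## 3 The Price of Luck

### 3.1 The Deterministic Case

Write $\hat Q_h=\hat V_h+\hat A_h$, with $\max_a\hat A_h(s,a)=0$ and $\hat V_H=r$. The one-step DAE objective for the greedy policy, without a luck correction, is

$$\ell(\hat Q,\tau)=\frac1H\sum_{h<H}\Big(\hat V_h(s_h)+\hat A_h(s_h,a_h)-\hat V_{h+1}(s_{h+1})\Big)^2. \tag{3}$$

With deterministic transitions, its expectation is the mean squared Bellman error. One round with tolerance $\varepsilon^2/(4CH^3)$ then yields an $\varepsilon$-optimal policy (Appendix B).

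### 3.2 The Stochastic Case

With stochastic transitions, the expectation of Equation 3 also contains the mean square of the estimated luck,
$$\hat B_h=\hat V_{h+1}(s_{h+1})-\mathbb E[\hat V_{h+1}(s_{h+1})\mid s_h,a_h].$$
This term depends on the parameters and biases the minimizer. One might hope to cancel it with auxiliary networks, longer backups or better data. Our main result limits all such attempts.

**Theorem 1 (Lower bounds).** *There is a constant $c>0$ such that the following hold for all large $H$, with $\varepsilon=1/4$ and $C=10^5H^4$. In each case the family is finite, has three actions, and its members differ only in their transitions.*

*(a) Logged data. There are a family and a known policy $\mu$ that $C$-covers it, such that every scheme that solves the family using only $\mu$ has cost at least $cH/\log H$. The policy $\mu$ is a mixture of two Markov policies.*

*(b) Interaction. There is a family, $C$-covered by the uniform policy, such that every scheme that solves it has cost at least $c\sqrt{H/\log H}$, whatever behavior policies it uses.*

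*(c) Uniform data. Fix $\alpha>0$, and let $H$ be large in terms of $\alpha$. There is a family, $C$-covered by the uniform policy, such that every scheme that solves it using only that policy and tolerances at least $H^{-\alpha}$ has $\Omega_\alpha(H/\log^3H)$ rounds.*

The proof is in Appendix A. Matching upper bounds can be assembled from standard algorithms.

**Theorem 2 (Upper bounds).** *Let $\varepsilon\in(0,1)$ and $\Lambda=\log(2HC/\varepsilon)$. The environments $C$-covered by $\mu$ can be solved as follows, using only $\mu$.*

*(a) Suppose that transitions are deterministic outside $K\le H$ known time steps. Then $2K+1$ rounds with tolerance $\varepsilon^2/(4CH^3)$ suffice, and so does one round of cost $O((K+1)\Lambda)$.*

*(b) If $\mu$ is uniform, one round of cost $O(\sqrt H\,\Lambda)$ suffices.*

*(c) If there are at most $S\ge3$ states, one round of cost $O(\Lambda+\log\log S)$ suffices.*

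*Parts (a) and (c) need no knowledge of $\mu$.*

The proof is in Appendix B. For $\varepsilon=1/4$, $C=10^5H^4$ and unrestricted state spaces, we obtain the following picture.

| Setting | Optimal cost |
|---|---|
| Deterministic transitions, logged data | $O(\log H)$ |
| Stochastic transitions, logged data | $\tilde\Theta(H)$ |
| Stochastic transitions, uniform behavior | $\tilde\Theta(\sqrt H)$ |
| The same, with adaptive data collection | $\tilde\Theta(\sqrt H)$ |

### 3.3 Why Luck Cannot Be Cancelled

Suppose that nature commits to some of its random choices, one after another. If each commitment preserves the law of the data on average, then the minimal expected loss is a supermartingale in $[0,1]$. Whenever a commitment makes the previous solution unacceptable, the minimum must fall by about $\delta$ in expectation. A sequence of $2^D$ such commitments therefore forces $\delta\lesssim2^{-D}$. We build this sequence from three components.

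**A switch made of luck.** A ring with $2b$ positions is turned $b$ times, by one position each time. If the directions are independent, the ring barely moves. If nature has committed to one random direction, the ring makes a half turn. A single turn has the same average law in both cases. A tree of these switches, of depth $D$, acts as a binary counter: each commitment changes which leaf is connected to the reward.

**Error correction by skill.** Uncommitted switches blur the signal that passes through them. We let the agent remove the blur after every switch, so that $b=O(\log H)$ suffices. The same action is applied to all rings at once. The agent can therefore protect one ring of its choice, but cannot push the state distribution far from that of the data.

**Hiding the switches.** An interactive learner could detect a commitment by watching one ring turn twice. We separate the turns by corridors of length $O(D)$ through which only a tiny fraction of the rings survive, and we hide the tree at random locations. The horizon becomes $\tilde O(D^2)$, which explains the square root in Theorem 1(b).

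## 4 Relationship to Other Methods

### 4.1 Multi-step Learning and Policy Iteration

Each update of a frozen target network starts a new round. Regression on Tree Backup targets (Precup et al., 2000), uncorrected returns or DAE targets is thus a scheme, once the loss is rescaled to $[0,1]$. By Theorem 1(c), at inverse-polynomial accuracy all such methods need nearly $H$ target updates in the worst case, whatever their backup length.

Methods that collect on-policy data and then optimize a bounded surrogate, such as conservative policy iteration (Kakade & Langford, 2002), are subject to Theorem 1(b). At inverse-polynomial accuracy, no surrogate brings their number of rounds below $\tilde\Omega(\sqrt H)$.

### 4.2 Models and Saddle Points

A likelihood model gives Theorem 2(c), where $1/\delta$ grows with the number of bits in a state, including irrelevant ones. Pan & Schölkopf (2024) suggest value-equivalent models as a way to avoid modeling whole observations. If such a model is trained through a bounded loss on single episodes, Theorem 1 applies to it. In fact, our hard families have $\log\log S=O(D)$ and require cost $\Omega(D)$. On them, no loss improves on the cost of maximum likelihood by more than a constant factor.

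There are two familiar ways out of our model. With two independent successors of each state-action pair, the Bellman error has an unbiased estimate (Baird, 1995). Alternatively, the luck term can be subtracted by an inner *maximization* (Antos et al., 2008). In both cases, one optimization at inverse-polynomial accuracy suffices under Equation 1. Theorem 1(a) thus gives a separation of $\exp(\tilde\Omega(H))$ between the accuracy needed for minimization and for min-max optimization.

## 5 Related Work

**Objectives for value learning.** The bias of residual minimization is classical (Baird, 1995). Sutton & Barto (2018, Section 11.6) show that the Bellman error is not determined by data when states are aliased. Return-conditioned supervised learning also fails under stochastic transitions (Paster et al., 2022; Brandfonbrener et al., 2022). Those results concern particular objectives, whereas ours apply to all bounded losses in fully observed environments. Pan & Schölkopf (2026) make the luck correction cheaper in practice with a latent dynamics model.

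**Calibration and elicitation.** For one round, our tolerance is the calibration function of a surrogate loss (Steinwart, 2007). Osokin et al. (2017) showed that it can be exponentially small for surrogates in structured prediction. Elicitation complexity (Frongillo & Kash, 2021) also quantifies over losses, but counts parameters at exact minimizers. We allow any number of parameters.

**Reductions to supervised learning.** Theorem 2 builds on fitted value iteration (Munos & Szepesvári, 2008), policy search by dynamic programming (Bagnell et al., 2003), and importance sampling. The closest lower bounds we know concern regression oracles (Golowich et al., 2024; Rohatgi & Foster, 2025) and the number of policy deployments (Huang et al., 2022). Their difficulty comes from exploration, which is absent here.

**Proof techniques.** That information lowers the Bayes risk goes back to Blackwell (1953). Counting changes of the answer follows the mind-change technique for bounded queries (Beigel, 1991). Hiding the tree is inspired by pointer chasing (Nisan & Wigderson, 1993). The coverage proof uses the Efron–Stein decomposition (O'Donnell, 2014).

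## 6 Discussion

We determined, up to logarithmic factors, how much optimization accuracy is needed to reduce stochastic control to loss minimization. The luck correction in Off-policy DAE reflects a real obstacle, which a different loss cannot remove in general.

The result is a worst-case statement. Its states contain exponentially many bits in $D$, as Theorem 2(c) shows they must. It does not cover losses that couple several episodes, and it uses polynomial $L^2$ coverage, so constant or pointwise coverage might be easier. Finally, the total cost of interactive schemes is settled, but their number of rounds at inverse-polynomial accuracy is only located between $\tilde\Omega(\sqrt H)$ and $O(H)$.

## A Proof of Theorem 1

### A.1 The Environments

The construction has integer parameters $D$ and $L\ge0$, with $2^D\ge7H^2$. Set

$$\beta=(100H)^{-2},\qquad N=2^{6D},\qquad n_m=2^{m-1}N\quad(1\le m\le D+1).$$

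Let $b$ and $W$ be the least powers of two with $b\ge8\ln(200H)$ and $W\ge5/\beta$. We take $H\ge160$ large enough that $b\le H$.

**States and actions.** A state is an array of bits and of labels in $[N]$, whose shape depends only on the time $h$. A *fresh* bit is an independent Bernoulli$(\beta)$ draw, and a fresh label is an independent uniform draw. Let $U_h$ be the law of an entirely fresh state. The initial state has law $U_0$. A *packet* consists of a label and a ring of bits indexed by $\mathbb Z_{2b}$.

The actions are $0$, $1$ and `reset`. At time $h$, `reset` draws the next state from $U_{h+1}$. The other two actions execute step $h$ of the program below, and differ only in selection steps.

**Duels.** A *duel* takes two steps. In the *shuffle*, objects are arranged in pairs, and each pair is ordered by its own fair coin. In the *selection*, action $a$ keeps member $a$ of every pair. There are two kinds.

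- In a *decoy duel*, the state is a list of packets, and each is paired with a fresh packet.
- In a *bit duel*, the state consists of equal-sized groups of bits, and adjacent bits within each group are paired.

A *tournament* repeats bit duels until one bit per group remains. If a given group contains a 1, the agent can make that group output 1.

**The program.** The initial state has $n_{D+1}$ groups of $W$ bits. A tournament reduces them to $n_{D+1}$ *leaf bits*. Then levels $m=D,D-1,\dots,1$ are executed. Level $m$ has $n_m$ *sites*, and turns $n_{m+1}$ input bits into $n_m$ output bits as follows.

1. *Load.* Nature draws a bijection $\varphi_m:[n_m]\times\{0,1\}\to[n_{m+1}]$, called the *wiring*. Site $i$ receives a packet with input $\varphi_m(i,0)$ at position $0$ and input $\varphi_m(i,1)$ at position $b$. The label and the other bits are fresh.
2. *Turn $b$ times.* Each turn rotates every ring by $+1$ or $-1$. Between consecutive turns there is a *corridor* of $L$ decoy duels.
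3. *Read.* Each site keeps only the $b$ bits in the *window* $\{-b/2,\dots,b/2-1\}$. A tournament reduces them to its output bit.

A site is either *loose* or *locked*. A loose site draws an independent fair sign at each turn. A locked site has a fixed function $\sigma:[N]\to\{\pm1\}$, and turns by $\sigma(x)$ when its current label is $x$.

The reward is the output bit of site 1 at level 1. The program has at most $c_0D(L+1)\log H$ steps, for an absolute constant $c_0$. We require this to be at most $H$, and append idle steps to reach horizon $H$.

**Commitments.** Draw a *world* $\omega$, consisting of independent uniform wirings $\varphi=(\varphi_1,\dots,\varphi_D)$ and an independent sign function for each site. Each sign function is a uniformly random polynomial of degree less than $b$ over the field with $N$ elements, followed by a fixed balanced map to $\{\pm1\}$. Its values at any $b$ distinct labels are independent fair signs.

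A *node* is a binary string of length at most $D$, and a *leaf* has length $D$. Order the nodes lexicographically, with each string preceding its extensions. The descendants of a node, including itself, form an interval in this order. Define

$$i(\emptyset)=1,\qquad i(ua)=\varphi_{|u|+1}(i(u),a)\quad(a\in\{0,1\}).$$

Thus $i(u)$ is a site of level $|u|+1$, or a leaf bit if $u$ is a leaf. The map $i$ is injective on nodes of equal length.

For a node $v$, the *commitment* $\kappa_v$ records

- the wiring entry that defines $i(u)$, for every nonempty $u\le v$;
- the sign function at $i(u)$, for every $u$ with $u1\le v$.

These records grow with $v$. Given $\kappa_v$, the wirings are independent uniform completions of the recorded entries, and the unrecorded sign functions keep their original law.

In the environment $M_v$, the sites with recorded sign functions are locked and all others are loose. At each load step, nature draws a uniform completion of the recorded wiring entries. This is an MDP determined by $\kappa_v$. The hard family consists of the environments $M_t$, over all leaves $t$ and all worlds.

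### A.2 Coverage

The *alternating policy* picks a parity by a fair coin. It resets at all times of that parity, and acts uniformly at the other times.

**Lemma 3.** *In any $M_v$ and under any policy, the density $f_h$ of $s_h$ with respect to $U_h$ satisfies $\|f_h\|_{L^2(U_h)}\le H\beta^{-1/2}$. Consequently, the uniform and alternating policies $10^5H^4$-cover $M_v$.*

*Proof.* Norms are in $L^2$ unless indicated. Every step other than a selection maps $U_h$ to $U_{h+1}$, so it does not increase the norm of a density. The possibility of a reset adds at most 1. Hence $\|f_{h+1}\|\le\|f_h\|+1$ for these steps.

Consider a duel starting at time $h$. Let $Tg(s_h)$ be the expectation of $g(s_{h+2})$ when the duel is executed with a fixed selection. It is the same for both selections. Bounding action probabilities by 1 gives, pointwise,

$$f_{h+2}\le2T^*f_h+3. \tag{4}$$

Here $T^*$ is the adjoint. A reset in the first step contributes at most 2, and a reset in the second contributes at most 1.

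Let $\|g\|=1$. Write $g=\sum_Ig_I$ for its orthogonal Efron–Stein decomposition, where $g_I$ depends only on the surviving objects in $I$ and has mean zero in each of them. Group the terms by $|I|$ as $g=g_0+g_1+g_{\ge2}$.

The operator $T$ is a tensor product over the pairs. In a decoy duel, it maps a centered function $\psi$ of one survivor to $\psi/2$. In a bit duel on the pair $(y,y')$, it maps $\psi$ to $(\psi(y)+\psi(y'))/2$. The functions $Tg_I$ are therefore orthogonal, with norms $2^{-|I|}\|g_I\|$ and $2^{-|I|/2}\|g_I\|$ respectively.

For a decoy duel, this gives $\langle f_h,2Tg\rangle\le2+\|f_h\|$.

For a bit duel, $\|2Tg_{\ge2}\|\le\|g_{\ge2}\|$. The remaining term $Y=2Tg_1$ is a linear combination of independent standardized bits, with $\|Y\|=\sqrt2\|g_1\|$. Each standardized bit has fourth moment at most $1/\beta$, and $3\le1/\beta$, so $\|Y\|_4\le\beta^{-1/4}\|Y\|$. Since $\|f_h\|_1=1$, Hölder's inequality gives $\|f_h\|_{4/3}\le\|f_h\|^{1/2}$. Thus

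$$\begin{aligned}\langle f_h,2Tg\rangle&\le2|g_0|+\sqrt2\,\beta^{-1/4}\|f_h\|^{1/2}\|g_1\|+\|f_h\|\,\|g_{\ge2}\|\\&\le\big(4+2\beta^{-1/2}\|f_h\|+\|f_h\|^2\big)^{1/2}\le\|f_h\|+\beta^{-1/2}.\end{aligned}$$

In both cases, Equation 4 yields $\|f_{h+2}\|\le\|f_h\|+\beta^{-1/2}+3$. Starting from $f_0=1$, we obtain
$$\|f_h\|\le1+h(\beta^{-1/2}+3)/2\le H\beta^{-1/2}.$$

Finally, both behavior policies satisfy $d_h^\mu(s,a)\ge U_h(s)/9$, because they reset at time $h-1$ with constant probability (and $s_0\sim U_0$). The sum in Equation 1 is therefore at most $9H^2/\beta\le10^5H^4$. ∎

### A.3 Different Leaves Need Different Policies

**Lemma 4.** *For a fixed world and distinct leaves $t,t'$, no policy is $1/4$-optimal in both $M_t$ and $M_{t'}$.*

*Proof.* Consider $M_t$, and call the sites $i(u)$ with $u$ a proper prefix of $t$ *active*. The wiring along this path is recorded. Such a site is locked exactly when $u1\le t$, that is, when the next bit of $t$ is 1.

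Draw nature's randomness in advance. Let $E$ be the event that both of the following hold:

- after the initial tournament, no fresh bit drawn for an active site equals 1, including in decoys and resets;
- at every loose active site, the $b$ signs sum to less than $b/2$ in absolute value.

Each step draws at most $4b$ such bits. By Hoeffding's inequality, under every policy,

$$\Pr(E^c)\le4bHβ+2De^{-b/8}\le0.02.$$

On $E$, a 1 in the window of an active site must be one of its two loaded inputs, carried through all $b$ turns by the original packet. If the site is loose, input 0 ends inside the window and input 1 ends outside. If it is locked, the packet rotates by $\pm b$, and the opposite holds. In both cases, only the input on the path to $t$ can pass.

Let $X_t$ be the leaf bit $i(t)$ at the end of the initial tournament. By induction over the levels, reward 1 on $E$ requires $X_t=1$. Hence

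$$J(\pi)\le\Pr\nolimits_\pi(X_t=1)+0.02. \tag{5}$$

Now consider the policy that never resets and, whenever possible, selects a side containing a 1 in group $i(t)$ or at the current active site. Group $i(t)$ initially contains a 1 with probability at least $1-e^{-5}$. On $E$, all decoys at active sites contain only zeros, so this policy carries the 1 to the end. Thus $J^*\ge0.97$.

By Equation 5, a $1/4$-optimal policy has $\Pr_\pi(X_t=1)\ge0.7$. The initial tournament is the same in every environment. A policy that is $1/4$-optimal for both leaves would therefore have $\Pr_\pi(X_t=X_{t'}=1)\ge0.4$.

Since $i(t)\ne i(t')$, this event has probability $\beta^2$ for fresh bits. By Lemma 3 and Cauchy–Schwarz, its probability under $\pi$ is at most $H\sqrt\beta=0.01$, a contradiction. ∎

### A.4 The Data Are Nearly a Martingale

Fix a non-leaf node $v$, a value of $\kappa_v$, and a behavior policy, which may depend on both. All expectations in this subsection are conditional on $\kappa_v$.

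Let $\mathcal I$ be the interval of descendants of $v0$, and let $z$ be its last node. The sites locked in $M_z$ but not in $M_v$ are exactly the sites $i(u)$ with $u\in\mathcal I$ not a leaf. We call them *hidden*. There are at most $2^D$ of them.

Let $P_u^\omega$ be the law of the trajectory when the entire wiring of $\omega$ is used and the locked sites are those of $M_u$. For $u\in\mathcal I$, define

$$\nu_u=\mathbb E[P_u^\omega\mid\kappa_u],\qquad\bar\nu_u=\mathbb E[P_z^\omega\mid\kappa_u].$$

Then $\nu_u$ is the law of the data in $M_u$, and $(\bar\nu_u)_{u\in\mathcal I}$ is a martingale.

Say that a site is *tested* if it executes two turns with the same label. Let $\mathcal B$ be the set of trajectories that test a hidden site. This set depends on $\omega$ only through $\varphi$. Put $\xi=\mathbb E[P_v^\omega(\mathcal B)]$.

**Lemma 5.** *For every $u\in\mathcal I$, we have $\mathbb E[\mathrm{TV}(\nu_u,\bar\nu_u)]\le\xi$. Moreover:*

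*(a) for the alternating policy, $\xi\le2^{-D}$;*

*(b) if $L=6D$, then $\xi\le2^{-D}$ for every policy;*

*(c) for the uniform policy, $\xi\le2^{-D}+H2^{-L}$.*

*Proof.* Let $v\le u\le z$, and condition on $\kappa_u$ and $\varphi$. For $\tau\notin\mathcal B$, write $P_z^\omega(\tau)$ as a product of action and transition probabilities. Each hidden sign function enters through its values at no more than $b$ distinct labels, and each value enters one factor. Averaging over the unrecorded sign functions therefore replaces these values by independent fair signs:

$$\mathbb E[P_z^\omega(\tau)\mid\kappa_u,\varphi]=P_u^\omega(\tau)\qquad(\tau\notin\mathcal B).$$

The two laws agree outside $\mathcal B$. They consequently give $\mathcal B$ the same mass, and this mass bounds their total variation distance. In particular, $\mathbb E[P_u^\omega(\mathcal B)]=\mathbb E[P_z^\omega(\mathcal B)]$ for all $u$, and taking $u=v$ shows that this number is $\xi$. Averaging over $\varphi$ and using convexity of total variation proves the first claim.

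A site can be tested in two ways. Either two packets drawn for it have the same label, or one packet survives a whole corridor between two executed turns. At most $2H$ packets are drawn for a site, so the first event has probability at most $2H^2/N$.

*(a)* The alternating policy resets between any two executed turns. Only the first event is possible, so $\xi\le2^D\cdot2H^2/N\le2^{-D}$.

*(c)* The second event requires a corridor without a reset. Under the uniform policy, such a corridor exists with probability at most $H(2/3)^{2L}\le H2^{-L}$. Add the bound from (a).

*(b)* Fix a corridor at level $m$, and draw its coins in advance. For $y\in\{0,1\}^L$, let $q_y$ be the fraction of sites whose coins place the incumbent packet on the successive sides $y$. A packet survives only if this sequence equals the agent's actions. Under any policy, the expected fraction of survivors is therefore at most

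$$\mathbb E\max_yq_y\le\Big(\mathbb E\sum_yq_y^2\Big)^{1/2}\le(n_m^{-1}+2^{-L})^{1/2}\le\sqrt2\,2^{-3D}.$$

The expected fraction of tested sites at level $m$ is thus at most $2H^22^{-6D}+\sqrt2H2^{-3D}$.

Let $i(u)$ be a hidden site at level $m$, so $m\ge2$. Under $P_v^\omega$, the trajectory up to the end of level $m$ depends on the world only through $\kappa_v$ and $\varphi_m,\dots,\varphi_D$. The location $i(u)$ depends only on $\varphi_1,\dots,\varphi_{m-1}$, so it is independent of this part of the trajectory.

Since $u>v$, the entry defining $i(u)$ is unrecorded. Hence $i(u)$ is uniform on a set of at least $n_m-2^{m-1}\ge n_m/2$ sites. The probability that it is tested is at most twice the expected tested fraction. Summing over hidden sites,

$$\xi\le2^{D+1}\big(2H^22^{-6D}+\sqrt2H2^{-3D}\big)\le7H^22^{-2D}\le2^{-D}.\qquad∎$$

### A.5 Answering the Scheme

**Lemma 6.** *Suppose that a scheme has cost at most $D/2-1$. Suppose also that every policy it may use in round $j$ has $\xi\le\delta_j/(40H)$, for all $v$ and $\kappa_v$. Then it does not solve the hard family with $\varepsilon=1/4$.*

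*Proof.* Let $e_j=\lceil\log_2(40H/\delta_j)\rceil$. Since $H\ge160$, we have $e_j+1\le2\log_2(H/\delta_j)$. Hence

$$\sum_j(e_j+1)\le D-2,\qquad k\le H. \tag{6}$$

Draw a world. Independently, let $v_0=\emptyset$, and obtain $v_j$ from $v_{j-1}$ by appending a 0 and then $e_j$ uniform bits. Extend $v_k$ by uniform bits to a leaf $t$. The true environment is $M_t$.

We answer round $j$ using only $(v_j,\kappa_{v_j})$. Inductively, the policy and the loss of this round are determined by $v=v_{j-1}$ and $\kappa_v$. Condition on these, and use the notation of Section A.4. For $u\in\mathcal I$, set

$$R_u=\inf_\theta\mathbb E_{\tau\sim\bar\nu_u}[\ell_j(\theta,\tau)],\qquad\rho(u)=\mathbb E[R_u].$$

An infimum of linear functions is concave, and $\bar\nu_u$ is a martingale. Thus $\rho$ is nonincreasing on $\mathcal I$, with values in $[0,1]$.

Let the answer $\theta_j$ have expected loss at most $R_{v_j}+2^{-e_j}$ under $\bar\nu_{v_j}$. For a fixed $t$, the martingale property gives

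$$\mathbb E\Big[\mathbb E_{\tau\sim\bar\nu_t}[\ell_j(\theta_j,\tau)]-R_t\Big]\le2^{-e_j}+\rho(v_j)-\rho(t).$$

The node $v_j$ is uniform over $2^{e_j}$ nodes whose descendants form disjoint intervals, and $t$ lies in the interval of $v_j$. The decreases of $\rho$ over these intervals sum to at most 1. Hence $\rho(v_j)-\rho(t)$ has mean at most $2^{-e_j}$.

Replacing $\bar\nu_t$ by $\nu_t$ changes an excess loss by at most $2\,\mathrm{TV}(\nu_t,\bar\nu_t)$. By Lemma 5, the excess loss of $\theta_j$ in $M_t$ has mean at most

$$2\cdot2^{-e_j}+2\xi\le\delta_j/(10H).$$

By Markov's inequality and a union bound, all answers satisfy Equation 2 in $M_t$ with probability at least $0.9$.

The output policy does not depend on the last bit of $t$, which is uniform and independent of the world and of the other bits. By Lemma 4, the output fails to be $1/4$-optimal with probability at least $1/2$. So, with probability at least $0.4$, all answers are valid and the output fails. ∎

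### A.6 Choice of Parameters

Suppose that a scheme has cost at most $D/2-1$. Equation 6 gives $e_j\le D-1$, and so $2^{-D}\le\delta_j/(80H)$ for every $j$. Choose the parameters as follows.

- For (a), use the alternating policy, $L=0$ and $D=\lfloor H/(c_0\log H)\rfloor$.
- For (b), use $L=6D$ and $D=\lfloor\sqrt{H/(7c_0\log H)}\rfloor$.
- For (c), use $L=\lceil\log_2(80H^{2+\alpha})\rceil$ and $D=\lfloor H/(c_0(L+1)\log H)\rfloor$. Then $H2^{-L}\le\delta_j/(80H)$.

In each case the program fits in the horizon, and $2^D\ge7H^2$ for large $H$. Lemma 3 gives coverage, and Lemma 5 gives $\xi\le\delta_j/(40H)$. By Lemma 6, a scheme that solves the family has cost greater than $D/2-1$.

This proves (a) and (b). In (c), each round costs at most $(1+\alpha)\log_2H$, which gives the bound on the number of rounds. ∎

**Remarks.** (1) A state has $2^{O(D)}$ bits, as used in Section 4.2.

(2) The family is statistically easy. Under either behavior policy, each step is executed from a fresh state with constant probability, so we can follow the active path from the root. A turn reveals its sign whenever the ring contains exactly one 1, which has probability at least $\beta$. After $O(b\log N)$ revealed signs, a loose site is inconsistent with all $N^b$ sign functions with high probability. This determines the next bit of $t$. The corresponding input is the only one that always agrees with the loaded bit, and it is identified after $O(\beta^{-1}\log n_{D+1})$ load steps. Polynomially many episodes therefore recover the policy of value at least $0.97$ from Lemma 4.

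## B Proof of Theorem 2

**Lemma 7 (Folding rounds).** *Suppose that all rounds of a scheme use the same behavior policy. Allow the losses to take values in $[0,G]$, provided that their expectations lie in $[0,1]$. Then the scheme can be replaced by one round with a loss in $[0,1]$ and tolerance $G^{-1}\prod_j(\delta_j/4)$.*

*Proof.* Use $(\theta_1,\dots,\theta_k)$ as the parameter. Set $F_k=\ell_k$ and $\eta_k=\delta_k$. For $j<k$, set

$$F_j=\tfrac12\ell_j+\tfrac{\delta_j}4F_{j+1},\qquad\eta_j=\tfrac{\delta_j}4\eta_{j+1}.$$

Each $F_j$ takes values in $[0,G]$ and has expectation in $[0,1]$.

Fix $\theta_1,\dots,\theta_{j-1}$, and suppose that $(\theta_j,\dots,\theta_k)$ minimizes $\mathbb EF_j$ within $\eta_j$. Then $\theta_j$ minimizes $\mathbb E\ell_j$ within $\delta_j/2+2\eta_j\le\delta_j$. With $\theta_j$ held fixed, the remaining parameters minimize $\mathbb EF_{j+1}$ within $\eta_{j+1}$. By induction, the loss $F_1/G$ has the required property. ∎

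**Part (a).** Work backward in time, with $\hat Q_h\in[0,1]$, $\hat V_h=\max_a\hat Q_h$ and $\hat V_H=r$. At a stochastic step, regress $\hat Q_h$ on the frozen target $\hat V_{h+1}(s_{h+1})$. On a maximal run of deterministic steps, jointly minimize the corresponding terms of Equation 3, whose minimum is zero. This takes at most $2K+1$ rounds.

With tolerance $\delta$, the errors $\Delta_h=\mathbb E[\hat V_{h+1}(s_{h+1})\mid s_h,a_h]-\hat Q_h(s_h,a_h)$ satisfy $\mathbb E_\mu\Delta_h^2\le H\delta$. For every policy, telescoping gives

$$J(\pi)-\mathbb E\hat V_0(s_0)=\sum_h\mathbb E_\pi[\Delta_h+\hat A_h].$$

Here $\hat A_h\le0$, with equality under the greedy policy $\hat\pi$. By coverage, $J^*-J(\hat\pi)\le2H\sqrt{CH\delta}$, which equals $\varepsilon$ at the stated tolerance. Lemma 7 gives the one-round version.

**Part (b).** Note that Equation 1 implies $|\mathcal A|\le C$. Split the horizon into at most $\lceil\sqrt H\rceil$ blocks of length at most $\lceil\sqrt H\rceil$, and process them backward from $\hat V_H=r$.

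For a block $[h,h')$ and a deterministic Markov policy $\pi$ on it, let $w_\pi\le C^{\lceil\sqrt H\rceil}$ be the product of its importance ratios. Use two rounds, each with tolerance $\eta$:

1. Choose $\hat\pi$ on the block with the loss $w_\pi\,(1-\hat V_{h'}(s_{h'}))$.
2. Choose $\hat V_h\in[0,1]$ with the loss $w_{\hat\pi}\,(\hat V_h(s_h)-\hat V_{h'}(s_{h'}))^2$.

Both losses have expectations in $[0,1]$. Let $y^\pi(s)=\mathbb E_\pi[\hat V_{h'}(s_{h'})\mid s_h=s]$ and $y^*=\max_\pi y^\pi$. One policy attains this maximum at all states. The first round therefore gives $\mathbb E_\mu(y^*-y^{\hat\pi})^2\le\mathbb E_\mu(y^*-y^{\hat\pi})\le\eta$. The second gives $\mathbb E_\mu(\hat V_h-y^{\hat\pi})^2\le\eta$.

Telescoping over the blocks and using coverage,

$$J^*-\mathbb E\hat V_0\le2H\sqrt{C\eta},\qquad\mathbb E\hat V_0-J(\hat\pi)\le H\sqrt{C\eta}.$$

Take $\eta=\varepsilon^2/(9CH^2)$, and apply Lemma 7 with $G=C^{\lceil\sqrt H\rceil}$. The cost is $O(\sqrt H\Lambda)$.

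**Part (c).** Let $\eta=\varepsilon^2/(8CH^2)$. Over transition models with all entries at least $\eta/S$, minimize

$$-\frac1{H\ln(S/\eta)}\sum_h\ln\hat p_h(s_{h+1}\mid s_h,a_h)\in[0,1]$$

with tolerance $2\eta/\ln(S/\eta)$. Mixing the true model with the uniform distribution, with weight $\eta$, gives a feasible model whose KL divergence is at most $2\eta$ per step. Hence $\sum_h\mathbb E_\mu\mathrm{KL}(p_h\|\hat p_h)\le4H\eta$.

By coupling, coverage and Pinsker's inequality, the value of any policy changes under $\hat p$ by at most

$$\sum_h\mathbb E_\pi\mathrm{TV}(p_h,\hat p_h)\le H\sqrt{2C\eta}=\varepsilon/2.$$

A policy that is optimal for $\hat p$ from every state is therefore $\varepsilon$-optimal. The cost is $O(\Lambda+\log\log S)$. ∎
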